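# A Variable-Precision Multi-Point Solver And Its Asymptotic Optimality For Large Nonlinear Systems With Lipschitz Jacobian

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the cost of computing $N$ bits of a simple root of $n$ nonlinear equations with Lipschitz Jacobian, from a good starting point, as $N\to\infty$ and then $n\to\infty$. The functions and their partial derivatives are black boxes, and $p$ bits of any one of them cost $w(p)\ge p\log_2 p$, where $w$ is regularly varying. The unit of cost is one evaluation of the system at the final precision. For quasi-linear $w$, we give a multi-point solver that costs $2\log_2 n+O(1)$ units, with all arithmetic included. We prove that every deterministic method needs $(2-o(1))\log_2 n$ units in the worst case, even if its arithmetic is free and it evaluates each scalar function at a separate point and precision. With their usual precision schedules, Newton's method needs about $n$ units and frozen-Jacobian methods need order $\sqrt n$. When $w$ grows like $p^\gamma$ with $\gamma>1$, the optimal cost is bounded in $n$ and tends to an explicit constant, which is $(1+\sqrt{33})/2$ for $\gamma=2$. For polynomial and analytic systems, the quasi-linear case is determined asymptotically within a factor of two.

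*Mathematics Subject Classifications: 65H10, 65Y20, 68Q17.*

## 1 Introduction

Consider a nonlinear system $G(x)=0$, where $G=(g_1,\dots,g_n)^T:D\subset\mathbb R^n\to\mathbb R^n$ has a root $\alpha$ with $G'(\alpha)$ nonsingular. The standard solver is Newton's method,
$$x^{(r+1)}=x^{(r)}-[G'(x^{(r)})]^{-1}G(x^{(r)}),\qquad r=0,1,2,\dots$$
A Jacobian consists of $n^2$ scalar functions and a residual of only $n$, so it is natural to use each Jacobian for several steps. The schemes of Traub [18] and Shamanskii [16] do this. Sivakumar and Jayaraman [17] obtain order $2k+4$ from two Jacobians and $k+1$ residuals. They rank their methods by the computational efficiency index of Cordero et al. [5], and by the time needed in 500-digit variable precision arithmetic.

Such comparisons raise a basic question: what is the cheapest way to obtain many digits of $\alpha$? Efficiency indices, including those studied by Brent [1], charge the same price for an evaluation at every precision. The recent proofs of the Kung–Traub conjecture by Colbrook [4] and of the Cordero–Torregrosa conjecture by Castro Marín [3] also count exact evaluations. So does the theorem of Dereziński, Epperly and Meyer [6] that a general linear system needs $n$ transpose-free matrix–vector products. In a computation with many digits, however, a rough evaluation is far cheaper than an accurate one.

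For one equation, Brent [2] introduced the appropriate measure. It is the *asymptotic constant* of a method: the limiting ratio of its total cost to the cost of one evaluation at the final precision. He computed this constant for several methods. Adaptive precision has been applied to systems, for example by Grau-Sánchez et al. [7]. For power series equations given by explicit formulas, van der Hoeven [10] reduces the overhead of Newton's method by reorganizing the operations inside the formulas. For black-box systems, we know of no earlier determination of how the best constant depends on $n$.

We settle this question for large systems with Lipschitz Jacobian and for deterministic methods. Let $C(n)$ be the best worst-case asymptotic constant. If an evaluation costs quasi-linear time, and at least as much as a fast multiplication, then
$$C(n)=(2+o(1))\log_2 n .$$
If its cost grows like $p^\gamma$ with $\gamma>1$, then $C(n)$ never exceeds an explicit constant $\kappa_\gamma$ and tends to it. For quadratic cost, fewer than $3.38$ full-precision evaluations therefore pay for the whole computation, in every dimension.

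The solver is built from known devices: the binary cascade refinement of Kiełbasiński [11] for linear systems, Jacobian-free differences [12], and shared Fourier transforms [8, 10]. The main new result is the matching lower bound. Its proof uses a resisting oracle in the sense of Nemirovsky and Yudin [13], in a model with priced precision of the kind treated by Plaskota [15]. The summation over scales resembles the overlap arguments for on-line multiplication [14].

Section 2 gives the model and the solver, and Section 3 proves convergence. Section 4 computes the cost and proves optimality. Section 5 gives numerical values of the constants, and Section 6 concludes.

## 2 New Algorithm and Preliminaries

Logarithms are to base $2$. Vector norms are Euclidean and matrix norms are the induced ones. Let $D$ be the closed unit ball, and put
$$\|P\|_*=\max\{\sup\nolimits_D\|P\|,\ \sup\nolimits_D\|P'\|,\ \operatorname{Lip}(P')\}.$$

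**Definition 1** *The class $\mathcal G_n$ consists of the maps $G:D\to\mathbb R^n$ with*
$$\|G(0)\|<\tfrac14,\qquad \sup\nolimits_D\|G'-I\|<\tfrac14,\qquad \operatorname{Lip}(G')<1 .$$

This class is open in the Banach space with norm $\|\cdot\|_*$. By the contraction principle, each $G\in\mathcal G_n$ has a unique root $\alpha$, with $\|\alpha\|<1/3$. Moreover,
$$\tfrac34\|x-y\|\le\|G(x)-G(y)\|\le\tfrac54\|x-y\|. \tag{1}$$

Definition 1 is only a normalization. Given a Lipschitz Jacobian, a simple root and a sufficiently good starting point, replace $G$ by $z\mapsto t^{-1}B_0G(x^{(0)}+tz)$. Here $B_0$ is a fixed dyadic approximation of $G'(\alpha)^{-1}$ and $t$ is a small power of two. For the solver below, this adds $O(1)$ bits to each precision and linear time to each call.

Fix a positive nondecreasing function $w$ and a number $\gamma\ge1$ such that
$$\lim_{p\to\infty}\frac{w(cp)}{w(p)}=c^\gamma\quad(c>0),\qquad w(p)\ge p\log p\quad\text{for large }p. \tag{2}$$
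By monotonicity, the limit is uniform for $c$ in compact subsets of $(0,\infty)$. Fast multiplication leads to $\gamma=1$, Karatsuba multiplication to $\gamma=\log3$, and classical multiplication to $\gamma=2$.

An *evaluation in row $i$ with precision $p$* asks for one number at a point $x\in D$. This number is either a *value* $g_i(x)$ or a *derivative* $\partial_l g_i(x)$. Any answer with $p+2$ fractional bits and error less than $2^{-p}$ is admissible. The price is $w(p)$. Thus $G(x)$ costs $nw(p)$ and $G'(x)$ costs $n^2w(p)$, in agreement with the counts in [5, 17]. We write $[G(x)]_p$ for an answer to $G(x)$.

**Definition 2** *A method is a deterministic multitape Turing machine that receives $N$ and adaptively issues requests, each a finite list of evaluations. It must return a point within $2^{-N}$ of $\alpha$ for every $G\in\mathcal G_n$ and all admissible answers. It is a vector method if each request is one whole $G(x)$ or $G'(x)$ at one precision.*

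*Let $T(G,N)$ be the supremum, over admissible answers, of the number of machine steps plus the prices paid. The asymptotic constant of the method is*
$$\limsup_{N\to\infty}\ \sup_{G\in\mathcal G_n}\frac{T(G,N)}{n\,w(N)} .$$
*Its infimum over all methods is $C(n)$, and its infimum over vector methods is $C_{\rm vec}(n)\ge C(n)$.*

**New multi-point solver.** Choose rational numbers $\tau\in[\frac12,1)$ and $\delta\in(0,1)$. Put $q=\delta N$, and let $J$ be the least integer with $\tau^J\le\delta$. Precisions and shift lengths are rounded up to integers where they are used.

*Start.* Compute $x$ with error $O(2^{-q})$ by Newton's method with precision doubling. Evaluate $G'(x)$ with precision $q$, and compute a $q$-bit approximation $B$ of its inverse. No further Jacobian is evaluated.

*Outer steps.* For $j=J-1,\dots,0$, put $c=\tau^jN$ and $a=\tau c$, and set
$$r=[G(x)]_c,\qquad x\leftarrow x-2^{-a}S(2^ar,\ c-a). \tag{3}$$

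*Inner steps.* If $L\le q$, let $S(b,L)=Bb$, with $b$ first rounded to $q$ fractional bits. Otherwise use the current $x$ and $r$ to compute
$$\begin{aligned}
y_1&=S(b,L/2),\\
v&=2^{L}\big([G(x+2^{-L}y_1)]_{2L}-r\big),\\
y_2&=S\big(2^{L/2}(b-v),\,L/2\big),\\
S(b,L)&=y_1+2^{-L/2}y_2 .
\end{aligned} \tag{4}$$

Like the methods of [16, 17], this scheme alternates one application of a frozen matrix with one evaluation of $G$. The precisions, however, are proportional to $1,2,1,4,1,2,1,\dots$, so most evaluations are very cheap.

For $\gamma>1$ we shall need the constants
$$\beta=\frac{2^\gamma}{1-2^{1-\gamma}},\qquad \kappa_\gamma=\min_{1/2\le\tau<1}\frac{1+\beta(1-\tau)^\gamma}{1-\tau^\gamma}. \tag{5}$$
Taking $\tau=1/2$ shows that $\kappa_\gamma\le\beta$.

We recall one result on arithmetic.

**Theorem 1 (Harvey and van der Hoeven [9])** *Two $p$-bit integers can be multiplied in $O(p\log p)$ steps on a multitape Turing machine.*

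The next lemma uses the device of [8].

**Lemma 1** *Let $B$ be an $n\times n$ matrix of $q$-bit integers, where $q\ge n$. After a precomputation of $O(n^2q\log q)$ steps, each product of $B$ with a vector of $q$-bit integers takes*
$$O(nq\log q)+O_n(q\log\log q)$$
*steps. The constants without a subscript are absolute.*

**Proof.** Cut each integer into $m=O(q/\log q)$ pieces of $\lceil\log q\rceil$ bits, and regard it as a polynomial. The required sums of polynomial products can be recovered by rounding from complex Fourier transforms of length $2m$, computed with $O(\log q)$ bits.

Bluestein's identity $2jk=j^2+k^2-(j-k)^2$ reduces a transform to $O(m)$ short multiplications and one convolution. Kronecker substitution reduces the convolution to $O(1)$ products of $O(q)$-bit integers. Hence a transform takes $O(q\log q)$ steps by Theorem 1.

Transform the $n^2$ entries of $B$ once. Each later product needs $n$ forward transforms, $n$ inverse transforms and $O(n^2m)$ short multiplications. A short multiplication takes $O(\log q\log\log q)$ steps. ■

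## 3 Analysis of Convergence

**Theorem 2** *For large $N$, every $G\in\mathcal G_n$ and all admissible answers, the solver (3)–(4) is well defined and returns a point with error $O(2^{-N})$. The implied constant depends only on $n$, $\tau$ and $\delta$.*

**Proof.** A bounded number of steps $x\leftarrow x-G(x)$ at bounded precision gives any prescribed constant accuracy. From error $2^{-a}$, a Newton step that uses $G$ to $2a$ bits and $G'$ to $a$ bits gives error $O(2^{-2a})$. The start is therefore well defined. With $A=G'(\alpha)$, it gives $B=A^{-1}+O(2^{-q})$.

The number of subsequent steps is bounded independently of $N$. Hence all constants below are independent of $N$ and $G$.

Suppose that $x-\alpha=O(2^{-a})$ at the beginning of an outer step. This holds for the first step because $\tau^JN\le q$. We claim that
$$A\,S(b,L)-b=O(2^{-L})\qquad\text{if } b=O(1)\text{ and }L\le c-a. \tag{6}$$
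For $L\le q$ this follows from the accuracy of $B$.

Let $L>q$, and assume (6) for $L/2$. Then $y_1=O(1)$, so the point in (4) lies in $D$ for large $N$. Since $c\le2a$, we have $L\le a$ and $2L\le c$. The Lipschitz condition gives
$$G(x+2^{-L}y_1)-G(x)=2^{-L}Ay_1+O\big(2^{-L}(2^{-a}+2^{-L})\big)=2^{-L}Ay_1+O(2^{-2L}).$$
Both answers used in $v$ have error $O(2^{-2L})$, so $v=Ay_1+O(2^{-L})$. In particular $2^{L/2}(b-v)=O(1)$, and the induction hypothesis applies to $y_2$. Therefore
$$A\,S(b,L)-b=Ay_1-b+(b-v)+O(2^{-L})=O(2^{-L}),$$
which proves (6).

Finally, $r=A(x-\alpha)+O(2^{-c})$ and $2^ar=O(1)$. By (6), step (3) produces error $O(2^{-c})$. The last step has $c=N$. ■

Running the solver with $N+O(1)$ in place of $N$ gives a vector method in the sense of Definition 2. By (2), this change does not affect its asymptotic constant.

## 4 Computational Efficiency

**Some Existing Methods.** Let $\gamma=1$, and count evaluations only. In an iteration that starts from $u$ correct bits, the usual schedule makes each evaluation just precise enough to preserve the order of each step. For a method of order $P$, the numbers $u$ sum to $(1+o(1))N/(P-1)$ over all iterations. This gives Table 1.

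Table 1: Evaluation cost under the usual schedules, in units of $nw(N)$

| Method | Precisions of $G'$ | Precisions of $G$ | Cost |
|---|---|---|---|
| Newton | $u$ | $2u$ | $n+2$ |
| Shamanskii, order $k+1$ | $u$ | $2u,3u,\dots,(k+1)u$ | $\frac nk+\frac{k+3}2$ |
| [17], order $2k+4$ | $3u,\ 3u$ | $4u,6u,\dots,(2k+4)u$ | $\frac{6n+(k+1)(k+4)}{2k+3}$ |

With the best $k$, the last two costs are asymptotic to $\sqrt{2n}$ and $\sqrt{6n}$.

**Cost of the New Solver.**

**Theorem 3** *If $\gamma=1$, then $C_{\rm vec}(n)\le2\log n+O(1)$. If $\gamma>1$, then $C_{\rm vec}(n)\le\kappa_\gamma$ for every $n$.*

**Proof.** We measure cost in units of $nw(N)$ and let $N\to\infty$. The precisions in the start are halved, up to $O(1)$, from each step to the preceding one. By (2), their prices are dominated by a geometric series. The evaluations of the start therefore cost
$$\delta^\gamma\Big(\frac{1+n2^{-\gamma}}{1-2^{-\gamma}}+n\Big). \tag{7}$$
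In outer step $j$ put $L_j=(1-\tau)\tau^jN$. At each depth $i$ with $2^{-i}L_j>q$, the recursion evaluates $G$ exactly $2^i$ times with precision $2^{1-i}L_j$. The evaluations of this step cost
$$\tau^{j\gamma}\Big(1+2^\gamma(1-\tau)^\gamma\sum_{i\ge0:\ 2^{-i}L_j>q}2^{i(1-\gamma)}\Big). \tag{8}$$

Let $\gamma=1$, $\tau=\frac12$ and $\delta=2^{-k}$. Then (8) equals $2^{-j}(k-j)$ for $0\le j<k$. Adding (7) gives
$$2k-2+(2n+4)2^{-k}. \tag{9}$$
For $k=\lceil\log(n+2)\rceil$ this is at most $2k$.

It remains to count the arithmetic. In the start, invert each approximate Jacobian $\widetilde A$ by the iteration $B\leftarrow B(2I-\widetilde AB)$, beginning at $I$ and doubling the precision. By Lemma 1 and geometric summation, the start and the precomputation for the final $B$ take $O(n^2q\log q)+O_n(q\log\log q)$ steps.

There are fewer than $2^k=N/q$ later products with $B$. All other operations are shifts, additions and copying, and take $O_n(N)$ steps. Since $q\le N/n$, the total is
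$$O(nN\log N)+O_n(N\log\log N).$$
By (2), this contributes $O(1)$ units.

Now let $\gamma>1$. The sum of (7) and all the terms (8) is at most
$$\frac{1+\beta(1-\tau)^\gamma}{1-\tau^\gamma}+O(n\delta^\gamma).$$
For fixed $n,\tau,\delta$, the arithmetic takes $O(N\log N)=o(w(N))$ steps. Let $\delta\to0$, and let $\tau$ tend to a minimizer in (5). ■

For $\gamma>1$, fast multiplication is unnecessary. The matrix $B$ is applied $O(1/\delta)$ times. With any multiplication algorithm of cost $O(w(p))$, the arithmetic therefore costs $O(n^3\delta^{\gamma-1}w(N))$, which is negligible as $\delta\to0$.

**Lower Bounds for All Methods.** From now on only evaluations are charged, and the rules of a method may be arbitrary deterministic maps.

Fix $\lambda\in\{1,2\}$ and $G_0\in\mathcal G_n$. Take $0<\eta\le\frac14$ so small that
$$\mathcal N=\{G_0+P:\ \|P\|_*\le\eta,\ \text{and }P\text{ is affine if }\lambda=1\}\subset\mathcal G_n .$$
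The case $\lambda=2$ gives the sharp bounds, and $\lambda=1$ covers polynomial and analytic systems. By adding a small constant to $G_0$ and decreasing $\eta$, we may assume that no coordinate of its root $\alpha_0$ is zero.

The *strength* of an evaluation with precision $p$ is $p/\lambda$ for a value and $p$ for a derivative. Fix an integer $d\ge1$ with $2d<n$. The *floor* $q_i$ of row $i$ is the larger of $N/n$ and the $(d+1)$-st largest strength in that row. It is $N/n$ if the row has at most $d$ evaluations. Put
$$\varphi(a,c)=\min\{c-a,\ c/2\}.$$

The following lemma is the key step. Informally, to pass from $a$ to $c$ correct bits, almost every row needs a *new* value of strength $\varphi(a,c)$, unless its floor is already that high. A few very precise earlier evaluations cannot replace this value.

**Lemma 2** *Fix $\Gamma>0$, and let $N$ be sufficiently large. Suppose that a method returns $N$ correct bits on $\mathcal N$ at cost at most $\Gamma nw(N)$. Then there are a run on some $G\in\mathcal N$, a number $N'\le N$ with $N'=N-O(1)$, and a real position assigned to each request, with the following property. Whenever $0\le a<c\le N'$, all but at most $2d$ rows $i$ satisfy one of these conditions:*

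*(i) $q_i\ge\varphi(a,c)$;*

*(ii) a request with position in $(a,c)$ contains a value of $g_i$ of strength at least $\varphi(a,c)$.*

**Proof.** Call a request an *event* if it contains an evaluation of strength greater than $N/n$. An event costs at least $w(N/n)$. By (2), every run on $\mathcal N$ has at most $m_*$ events, where $m_*$ is independent of $N$. Number the events $1,\dots,m$, and regard the output as event $m+1$.

We construct systems $G_j\in\mathcal N$ with roots $\alpha_j$. When event $j$ is announced, we replace $G_{j-1}$ by $G_j$ before answering it. Every answer is taken from the current system and rounded to $p+2$ fractional bits.

*Step 1: positions.* Put $\rho_0=0$. For $0\le k<j$, let $\sigma_i(k,j)$ be the maximum of the floor of row $i$ just before event $j$ and the strengths of the values of $g_i$ in events $k+1,\dots,j-1$. Define
$$\rho_{ij}=\min_{0\le k<j}\Big(\sigma_i(k,j)+\max\{\sigma_i(k,j),\rho_k\}\Big). \tag{10}$$
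The position $\rho_j$ of event $j$ is the $(2d+1)$-st smallest of $\rho_{1j},\dots,\rho_{nj}$. Other requests receive position $0$.

We have $\rho_1\ge N/n$. Since $\sigma_i(k,j)$ is nondecreasing in $j$, we also have $\rho_{i,j+1}\ge\min\{\rho_{ij},\rho_j\}$. Hence $\rho_{j+1}\ge\rho_j$.

*Step 2: subspaces that the root must avoid.* For $j\le m$, define a family $\mathcal V_j$ as follows. Choose a row and take its $d$ strongest evaluations up to and including event $j$, or all of them if there are fewer. Keep the points of those that are values, add any set of at most $d$ coordinate vectors, and form the linear span.

The family $\mathcal V_0$ consists only of coordinate subspaces. Let $\mathcal V_{m+1}$ consist of the span of the output. Each family has at most $n2^n$ members, all of dimension at most $2d$.

Put $\varepsilon_j=\theta^{j+1}2^{-\rho_j}$, where $\theta>0$ is small and independent of $N$. We shall ensure that
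$$\operatorname{dist}(\alpha_j,V)\ge2\varepsilon_j\quad(V\in\mathcal V_j),\qquad \|\alpha_j-\alpha_{j-1}\|\le(\Lambda+1)\varepsilon_j, \tag{11}$$
where $\Lambda$ depends only on $n$. The first inequality holds for $j=0$ if $\theta$ is small.

Suppose that (11) holds before event $j$. We have $\varepsilon_{k+1}\le\theta\varepsilon_k$. Taking $\theta\le1/(\Lambda+2)$ and summing the later displacements gives
$$\operatorname{dist}(\alpha_{j-1},V)\ge\varepsilon_k\qquad(V\in\mathcal V_k,\ k<j). \tag{12}$$

*Step 3: perturbations that earlier answers do not detect.* Choose a set $R$ of $2d+1$ rows with $\rho_{ij}\le\rho_j$. For $i\in R$, let $k$ attain the minimum in (10), and put $h=2^{-\sigma_i(k,j)}\le2^{-N/n}$.

Take the member $V\in\mathcal V_k$ formed from row $i$ and the following coordinate vectors: the directions of the derivatives among the $d$ strongest evaluations of row $i$ before event $j$. By (12), there is $\nu\perp V$ with $\|\nu\|\le1$ and $\nu\cdot\alpha_{j-1}=\min\{h,\varepsilon_k\}$. Define
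$$f_i(x)=h^2\sin(\nu\cdot x/h)\quad\text{if }\lambda=2,\qquad f_i(x)=h\,\nu\cdot x\quad\text{if }\lambda=1 .$$
On $D$ we have $|f_i|\le h^\lambda$, $\|\nabla f_i\|\le h$ and $\|f_i\|_*\le1$. Also,
$$f_i(\alpha_{j-1})\ge\tfrac12h\min\{h,\varepsilon_k\}\ge\tfrac12\theta^{k+1}2^{-\rho_{ij}}\ge\frac{\varepsilon_j}{2\theta}. \tag{13}$$

Consider any earlier evaluation in row $i$, with precision $p$, and apply it to $f_i$. The result is zero if it is a value at a point of $V$ or a derivative in a direction of $V$. Every other earlier evaluation in the row has strength at most $\sigma_i(k,j)$. For it, the result has modulus at most $h^\lambda\le2^{-p}$ in the case of a value, and at most $h\le2^{-p}$ in the case of a derivative.

*Step 4: moving the root.* Let $A=G_{j-1}'(\alpha_{j-1})$ and $X=A^{-1}\operatorname{span}\{e_i:i\in R\}$. Since $\dim X=2d+1$, each $V\in\mathcal V_j$ is orthogonal to some unit vector of $X$. The vectors $\Delta\in X$ with $\operatorname{dist}(\alpha_{j-1}+\Delta,V)<3\varepsilon_j$ therefore lie in a slab of $X$ of width $6\varepsilon_j$.

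If $\Lambda=\Lambda(n)$ is large, a comparison of volumes shows that $n2^n$ such slabs cannot cover the ball of radius $\Lambda\varepsilon_j$ in $X$. Choose $\Delta$ in this ball and outside all the slabs. Set
$$G_j=G_{j-1}-\sum_{i\in R}t_if_ie_i,\qquad t_i=\frac{(A\Delta)_i}{f_i(\alpha_{j-1})}.$$
By (13), $|t_i|\le3\Lambda\theta$. Choose $\theta$ so that $3\Lambda\theta n(m_*+1)\le\eta$. Then every $G_j$ lies in $\mathcal N$.

By Step 3, all later perturbations together change an evaluated number by at most $2^{-p}/4$. Its rounding error is also at most $2^{-p}/4$. Thus all earlier answers remain admissible.

The definition of $t_i$ and the Lipschitz condition give
$$\|G_j(\alpha_{j-1}+\Delta)\|\le\|\Delta\|^2+2^{-N/n}\|\Delta\|\le(\Lambda^2+\Lambda)2^{-N/n}\varepsilon_j .$$
For large $N$, (1) yields $\|\alpha_j-\alpha_{j-1}-\Delta\|\le\varepsilon_j$. This proves (11) for event $j$.

*Step 5: conclusion.* The whole run is admissible for $G_{m+1}$. Correctness and (11) give $2\varepsilon_{m+1}\le2^{-N}$, so $\rho_{m+1}\ge N-O(1)$. Put $N'=\min\{N,\rho_{m+1}\}$.

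Given $0\le a<c\le N'$, let $k$ be the last index with $\rho_k\le a$, and let $j$ be the first with $\rho_j\ge c$. The events strictly between them have positions in $(a,c)$. All but at most $2d$ rows satisfy $\rho_{ij}\ge\rho_j\ge c$. For such a row, (10) gives $\sigma+\max\{\sigma,a\}\ge c$, where $\sigma=\sigma_i(k,j)$. Hence $\sigma\ge\varphi(a,c)$, which implies (i) or (ii). ■

Two counting lemmas turn this property into a cost. Both concern finitely many points on a line, carrying nonnegative weights. All intervals are open.

**Lemma 3** *Let an interval have length $L$, and let $u>0$. Suppose that every subinterval of length $L'>u$ contains a point of weight at least $L'-u$. Then the total weight in the interval is at least $L\log\frac{L}{16u}$.*

**Proof.** We prove the stronger bound $f(L)=L\log\frac L{16u}+\min\{L,u\}$ by induction on the number of points. If $L\le8u$, then $f(L)\le0$.

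Otherwise a point of weight at least $L-u$ divides the interval into parts of lengths $L_1\le L_2$, each containing fewer points. With $H$ denoting binary entropy,
$$L-u+f(L_1)+f(L_2)-f(L)=L\big(1-H(L_1/L)\big)+\min\{L_1,u\}-u .$$
This is nonnegative if $L_1\ge u$. If $L_1<u$, then $H(L_1/L)\le H(1/8)<3/4$, and the first term on the right exceeds $u$. ■

**Lemma 4** *Let $\gamma>1$ and $u>0$. Suppose that every $(a,c)\subset(0,L)$ with $\varphi(a,c)>u$ contains a point of weight at least $(2\varphi(a,c))^\gamma$. Then the total weight is at least $\kappa_\gamma L^\gamma-\beta(2u)^{\gamma-1}L$.*

**Proof.** Let $W(a,c)$ be the weight in $(a,c)$, and put $e=\beta(2u)^{\gamma-1}$. Both claims below are proved by induction on the number of points in the interval.

First, if $c\le2a$ and $\ell=c-a$, then $W(a,c)\ge\beta\ell^\gamma-e\ell$. This is trivial for $\ell\le u$. Otherwise split the interval at a point of weight at least $(2\ell)^\gamma$. By convexity,
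$$W(a,c)\ge(2\ell)^\gamma+2\beta(\ell/2)^\gamma-e\ell=\beta\ell^\gamma-e\ell .$$

Second, $W(0,c)\ge\kappa_\gamma c^\gamma-ec$. This is trivial for $c\le2u$, since $\kappa_\gamma\le\beta$. Otherwise $(c/2,c)$ contains a point $\tau c$ of weight at least $c^\gamma$. The first claim applies to $(\tau c,c)$, so (5) gives
$$W(0,c)\ge c^\gamma\big(1+\kappa_\gamma\tau^\gamma+\beta(1-\tau)^\gamma\big)-ec\ge\kappa_\gamma c^\gamma-ec .\qquad■$$

**Theorem 4** *Let a deterministic method be correct on $\mathcal N$. Let $E(N)$ be its worst-case evaluation cost there, and put $c_*=\liminf_{N\to\infty}E(N)/(nw(N))$.*

*(a) If $\gamma=1$, then $c_*\ge\lambda\log n-O(\sqrt{\log n})$.*

*(b) If $\gamma=1$ and the method is a vector method, then $c_*\ge\lambda\log n-O(1)$.*

*(c) If $\gamma>1$ and $\lambda=2$, then $c_*\ge\kappa_\gamma-o(1)$ as $n\to\infty$.*

*The error terms do not depend on the method, on $G_0$ or on $\eta$.*

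**Proof.** We may assume that $n$ is large. We may also assume $c_*<\Gamma$, where $\Gamma=2\log n$ in (a) and (b), and $\Gamma=\kappa_\gamma$ in (c). Let $N\to\infty$ along a sequence that attains the lower limit, and take the runs given by Lemma 2.

Replace all strengths and floors greater than $N$ by $N$. This preserves the conclusion of that lemma. By (2), a value of strength $s\in[N/n,N]$ costs at least
$$(1-o(1))(\lambda s/N)^\gamma w(N), \tag{14}$$
uniformly in $s$. The same bound holds for a derivative with $\lambda$ replaced by $1$.

(a) Put $K=2^{\lceil\sqrt{\log n}\rceil}$, $d=\lfloor n/K^3\rfloor$ and $q_*=NK^5/n$. A row with $q_i\ge q_*$ contains at least $d+1$ evaluations of strength at least $q_*$. It therefore costs at least $(K^2-o(1))w(N)$. For large $n$, there are at most $n/K$ such rows.

Let $L_j=N'/K^j$, and let $J$ be the largest integer with $L_{J+1}\ge q_*$. Then $J\ge\log n/\log K-8$. For $1\le j\le J$, divide $(0,N')$ into intervals of length $L_j$ and discard the first. On every subinterval of a remaining interval $I$, the function $\varphi$ equals the length.

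Divide $I$ into $K$ equal cells, and apply Lemma 2 to the at most $K^2$ intervals with endpoints on this grid. We exclude at most $2dK^2+n/K\le3n/K$ rows. Every other row satisfies (ii) on all these grid intervals.

Give a value of strength $s$ the weight $(\min\{s,L_j\}-L_{j+1})^+$. A subinterval of $I$ of length $L'>3L_{j+1}$ contains a grid interval of length at least $L'-2L_{j+1}$. In each retained row, it thus contains a value of weight at least $L'-3L_{j+1}$. By Lemma 3 with $u=3L_{j+1}$, that row has weight at least $L_j\log(K/48)$ in $I$.

The weights given to one value at the different scales $j$ sum to at most $s$. They all vanish unless $s>q_*$. Summing over rows, intervals and scales gives
$$\sum_{\text{values with }s>q_*}s\ \ge\ \Big(1-\frac3K\Big)\Big(1-\frac1K\Big)nN'J\log\frac K{48}\ \ge\ nN'\big(\log n-O(\sqrt{\log n})\big).$$
Now apply (14).

(b) Take $d=\lceil n/2\rceil-1$. All rows have the same strengths and positions, and hence the same floor $q$. Since $2d<n$, no row is exceptional in Lemma 2.

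Fix a row. Apply Lemma 3, with weights $(s-q)^+$ and $u=q$, to the intervals $(2^{-j}N',2^{1-j}N')$ for $j\ge1$. This gives
$$\sum_{\text{values}}(s-q)^+\ge\sum_{j\ge1}2^{-j}N'\log\frac{2^{-j}N'}{16q}=N'\log\frac{N'}{64q}.$$

Put $\xi=nq/N\in[1,n]$. If $\xi>1$, the row contains at least $n/2$ evaluations of strength at least $q$. In every case, the sum of $\min\{s,q\}$ over its evaluations with $s\ge N/n$ is at least $(\xi-1)N/2$. Since $s=(s-q)^++\min\{s,q\}$, (14) shows that the row costs at least
$$\Big(\lambda\log\frac n{64\xi}+\frac{\xi-1}2-o(1)\Big)w(N)\ \ge\ \big(\lambda\log n-O(1)\big)w(N).$$

(c) Take $K$ and $d$ as in (a), and divide $(0,N')$ into $K$ cells of length $\ell=N'/K$. A row with $q_i\ge\ell/2$ costs at least $(1-o(1))nK^{-3}(2K)^{-\gamma}w(N)$. For large $n$, there are again at most $n/K$ such rows. Every grid interval has $\varphi\ge\ell/2$. Hence all but $3n/K$ rows satisfy (ii) on every grid interval.

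Put $u=N'/\sqrt K$. An interval with $\varphi(a,c)>u$ contains a grid interval whose $\varphi$-value is at least
$$\varphi(a,c)-2\ell\ge(1-2/\sqrt K)\,\varphi(a,c).$$
Lemma 4 therefore applies to each retained row, if its values of strength $s\ge N/n$ have weight $\big(2s/(1-2/\sqrt K)\big)^\gamma$. By (14),
$$c_*\ge\Big(1-\frac3K\Big)\Big(1-\frac2{\sqrt K}\Big)^\gamma\Big(\kappa_\gamma-\beta\big(2/\sqrt K\big)^{\gamma-1}\Big).$$
The right side tends to $\kappa_\gamma$ as $n\to\infty$. ■

Combining the upper and lower bounds gives the main result.

**Theorem 5** *Let $w$ satisfy (2), and consider the deterministic methods of Definition 2.*

*(a) If $\gamma=1$, then*
$$2\log n-O(\sqrt{\log n})\le C(n)\le C_{\rm vec}(n)=2\log n+O(1).$$

*(b) If $\gamma>1$, then $C(n)\le C_{\rm vec}(n)\le\kappa_\gamma$ for all $n$, and both $C(n)$ and $C_{\rm vec}(n)$ tend to $\kappa_\gamma$.*

*(c) For each method, the lower bounds of Theorem 4 with $\lambda=2$ hold for $\limsup_N T(G,N)/(nw(N))$ for every fixed $G$ in a residual subset of $\mathcal G_n$.*

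*(d) Let $\gamma=1$, and restrict $\mathcal G_n$ to its analytic members, or to its polynomial members of degree at most a given positive integer. Then the best asymptotic constant lies between $\log n-O(\sqrt{\log n})$ and $2\log n+O(1)$.*

**Proof.** Parts (a) and (b) follow from Theorems 3 and 4 with $\lambda=2$. Part (d) follows with $\lambda=1$.

For (c), take a rational $t$ below the relevant bound and an integer $N_0$. Let $U$ be the set of systems with $T(G,N)>t\,nw(N)$ for some $N\ge N_0$. A finite list of admissible answers remains admissible for all nearby systems, so $U$ is open. It is dense by Theorem 4, because $G_0$ is arbitrary and $\eta$ is arbitrarily small. Intersect these sets over $t$ and $N_0$. ■

## 5 Numerical Results

Table 2 evaluates the formulas of Table 1 and formula (9), with the best integer $k$ where $k$ is free. The entries are limiting evaluation costs for $\gamma=1$, not measured running times. The size $n=15$ is that of the largest test problems in [17].

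Table 2: Evaluation cost in units of one full-precision evaluation of $G$

| Method | $n=15$ | $n=10^2$ | $n=10^3$ | $n=10^4$ |
|---|---|---|---|---|
| Newton | 17 | 102 | 1002 | 10002 |
| [17], order 4 | 31.3 | 201.3 | 2001.3 | 20001.3 |
| [17], best order | 10.4 | 25.5 | 78.5 | 245.9 |
| Shamanskii, best order | 7.0 | 15.6 | 46.2 | 142.9 |
| New solver, $\tau=1/2$ | 8.1 | 13.2 | 19.9 | 26.4 |

With these schedules, Shamanskii's method is slightly cheaper at $n=15$. The new solver is the cheapest at the other three sizes.

For classical multiplication, $\gamma=2$ and $\beta=8$. Formula (5) becomes
$$\kappa_2=1+\min_\tau\big(\kappa_2\tau^2+8(1-\tau)^2\big)=1+\frac{8\kappa_2}{\kappa_2+8},$$
so that
$$\kappa_2=\frac{1+\sqrt{33}}2=3.372\ldots,\qquad \tau=\frac8{\kappa_2+8}=0.703\ldots$$
The optimal outer step thus multiplies the number of correct digits by only about $1.42$. For Karatsuba multiplication, $\beta=9$ and $\kappa_\gamma\approx5.41$.

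## 6 Conclusion

When precision is priced, a root of a large black-box system with Lipschitz Jacobian costs very few full-precision evaluations. The optimal deterministic number is asymptotic to $2\log_2 n$ for quasi-linear evaluation cost, and it tends to $\kappa_\gamma$ for cost of index $\gamma>1$. Both values are reached asymptotically by one frozen low-precision Jacobian and a cascade of difference quotients. Higher order, additional Jacobians and componentwise evaluation cannot improve these leading terms.

The results concern the limit $N\to\infty$ for each fixed $n$. The lower bounds do not cover randomized methods, or methods that use a known sparsity pattern or the formula defining $G$. For analytic systems and quasi-linear cost, the growth is also logarithmic, but the coefficient of $\log_2 n$ is located here only between $1$ and $2$.
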